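\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cO{{\cal O}}
\def\cC{{\cal C}}
\def\what{\widehat}
\def\wtilde{\widetilde}
\def\eps{\varepsilon}
\def\noi{\noindent}

\title{Network--wide Traffic Prediction without Flow--Level Data:\\
Minimax Rates under Consistent Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of the traffic on unmonitored links usually rest on a model learned from
expensive flow--level measurements. We determine what can be done without them.
Suppose that the routing is consistent (for example, along unique shortest paths with
symmetric weights), that packets travel at least $h$ hops on average, and that $k$
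random links, a fraction $q$ of the network, are monitored. For arbitrary nonnegative
traffic, one reading of these links predicts all loads with relative $\ell_1$ error
$O(\sqrt{\log k/(qh)})$. For independent flows, a long enough record of the same links
gives the error $O(1/(qh)+\sqrt{\psi/(qh)})$, where $\psi$ measures how far the flow
volumes are from being proportional to their variances. The form of the mean--variance
relation need not be known. The smaller of the two rates is minimax over consistent
networks when $k$ is large, $q\le1/20$ and $1\le qh\le k^{1/100}$. When the variances
are proportional to the means, we also bound the necessary record length from both
sides, and we show that a linear program gives the number of monitors needed for the
mean loads in any given network with consistent all--pairs shortest--path routing.
\end{abstract}

\section{Introduction and Preliminaries}

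Traffic in a computer network can be measured at two levels. A \emph{flow} is the
stream of data sent along one route, and flow--level measurements require the
inspection of packet headers. The load of a \emph{link} is the sum of the flows that
cross it, and it can be read from a counter. The network prediction problem asks for
the loads of all links when only some of the counters are available.

Vaughan, Stoev and Michailidis (2010) attack this problem by kriging, a method that
Chua, Kolaczyk and Crovella (2006) had applied to path measurements. They find the main
obstacle to be the unknown means of the unobserved links, and they remove it with a
factor model learned from NetFlow records, combined with a power law between flow means
and variances. They suggest that ordinary kriging may be the best one can do from the
routing alone, and that further progress requires additional information on the
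traffic. Later work on the choice of links also starts from a traffic model
(Kallitsis, Stoev and Michailidis, 2013; Qiao and Sun, 2026). Network tomography does
recover flows from link covariances (Vardi, 1996; Cao et al., 2000; Singhal and
Michailidis, 2007), but its identifiability theorems need enough observed links to tell
all routes apart. General results on active $\ell_1$ regression (Chen and
Derezi\'nski, 2021; Parulekar, Parulekar and Price, 2021) use at least as many links
as the rank of the routing matrix, which can be the number of all links. For road
networks, prediction from sparse counters is the subject of much empirical work (eg
Guastella and Bontempi, 2026; Jurado, Wemmert and Reiminger, 2026). We are not aware
of earlier minimax results on how well a small fraction of the links predicts the rest.

We show that the answer is governed by $qh$, the number of monitors that an average
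packet meets. Here $q$ is the monitored fraction of the links and $h$ is the mean hop
count. For consistent routing, independent flows and a long record of $k$ monitors, the
best relative $\ell_1$ error that can be guaranteed is of order
\begin{equation}\label{e:rate}
 \min\Big\{1,\ \frac1{qh}+\sqrt{\frac{\min(\psi,\log k)}{qh}}\Big\},
\end{equation}
where $\psi$ is a divergence between the flow volumes and the flow variances. The upper
bound holds in every consistent network and is attained by explicit predictors. The
lower bound holds in the worst network, for all placements and all predictors, when
$k$ is large, $q\le1/20$ and $1\le qh\le k^{1/100}$.

Thus, when the routes are long, a vanishing fraction of the links predicts the whole
network with no flow--level data. If $h$ is much larger than $\log k$, this needs no
statistical model at all. If $h$ grows only logarithmically with the size of the
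network, a model is indispensable in the worst case, and an approximate mean--variance
relation is enough. Our results concern large networks. They say nothing useful about a
backbone with a few dozen links, and we do not analyze data.

Section 2 states the problem and treats arbitrary traffic. Section 3 shows how the
covariances of the monitors can take the place of flow--level calibration. Section 4
gives the lower bounds, and Section 5 applies the method to the placement of monitors.
The proofs are collected in the Appendix.

\section{Network Modeling and Prediction}

\subsection{Routing and the Prediction Problem}

Consider a network with $L$ directed links and ${\cal J}$ flows. Each flow follows one
route, that is, a nonempty sequence of distinct links. Let $A=(a_{\ell j})$ be the
routing matrix, with $a_{\ell j}=1$ if route $j$ uses link $\ell$ and $a_{\ell j}=0$
otherwise. The flow volumes $X(t)$ and the link loads $Y(t)$ satisfy $Y(t)=AX(t)$.
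Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $C$ denotes absolute constants. We
write $a\lesssim b$ for $a\le Cb$.

We assume that the routing is \emph{consistent}: two routes that share two links visit
them in the same order and coincide between them. Unique shortest paths under positive
symmetric weights have this property. Indeed, subpaths of unique shortest paths are
unique. Moreover, if one route visited the link $(a,b)$ before the link $(c,d)$ and
another visited it after, then each of the distances ${\rm dist}(a,d)$ and
${\rm dist}(b,c)$ would exceed the other.

\medskip
\noi{\sc Prediction without flow--level data:} {\it Choose a set $\cO$ of at most $k$
links, possibly at random, independently of the traffic. Given the routes and the
readings
$$
 \{Y_\ell(t):\ \ell\in\cO,\ t\in\{0,\dots,m\}\cup\{t_0\}\},
$$
produce a predictor $\what Y$ of the entire vector $Y(t_0)$.}
\medskip

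We call $\{0,\dots,m\}$ the \emph{window} and put $q=k/L$, $x=X(t_0)$ and $y=Ax$.
The risk of a method is
$$
 R=\E\big(\|\what Y-y\|/\|y\|\big),
$$
where the expectation is over the traffic and the placement. The ratio $\|y\|/\|x\|$ is
the mean number of hops traveled by a unit of traffic.

\medskip
\noi{\bf Assumption A.} Almost surely, $x$ is nonnegative and nonzero, and
$\|y\|\ge h\|x\|$.
\medskip

In Sections 2 and 3, $k=2n$ with $6\le k\le L$. Our methods draw the links
$e_1,\dots,e_n,u_1,\dots,u_n$ independently and uniformly. The first group,
$\cO_1=\{e_1,\dots,e_n\}$, serves to build a model. The second group serves to fit it
to the current traffic.

\subsection{General Theory}

The \emph{trace} of a route is the sequence of links of $\cO_1$ that it visits. A
\emph{chain} is a nonempty block of consecutive entries of some trace, and $\cC$ denotes
the set of chains. By consistency, a chain is determined by its two end links, so
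$|\cC|\le n^2$. These two links also determine its \emph{span}, the set of all links,
monitored or not, from the first to the last inclusive. Let $S$ be the $L\times|\cC|$
matrix whose columns are the indicators of the spans. For $x\in\mathbb R^{\cal J}$, let
$(\Pi x)_c$ be the sum of the $x_j$ over the routes whose trace equals $c$.

\begin{proposition}\label{p:span}
For every fixed $x\in\mathbb R^{\cal J}$, we have $\E\|Ax-S\Pi x\|\le4\|x\|/q$.
\end{proposition}

\noi The proof is given in the Appendix. The point is that passing from routes to
chains loses only the two ends of each route. The same observation underlies
algorithms for shortest paths (Ullman and Yannakakis, 1991; Bast et al., 2007).

It remains to find chain volumes that explain the loads. We start from a guess
$b\in[0,\infty)^{\cC}$ and correct it with a step $\eps\in(0,1/2]$.

\medskip
\noi{\bf Algorithm:} {\em (Damped scaling)}

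\smallskip
{\it (i)} Set $z^1=b$.

\smallskip
{\it (ii)} For $i=1,\dots,n$, let $\tau_i={\rm sign}(y_{u_i}-(Sz^i)_{u_i})$. Obtain
$z^{i+1}$ from $z^i$ by multiplying by $e^{\eps\tau_i}$ the volume of every chain whose
span contains $u_i$.

\smallskip
{\it (iii)} Return $\wtilde Y=n^{-1}\sum_{i=1}^nSz^i$.

\medskip
This is an exponentiated gradient method (Kivinen and Warmuth, 1997), related to the
entropy methods for traffic matrices of Van Zuylen and Willumsen (1980) and Zhang et
al.\ (2003). For nonnegative vectors, let
$$
 D(z\,|\,b)=\sum_c\big(z_c\log(z_c/b_c)-z_c+b_c\big).
$$
The next bound follows from the usual analysis of such methods and the averaging
argument of Cesa-Bianchi, Conconi and Gentile (2004).

\begin{proposition}\label{p:scaling}
Fix $\cO_1$, $b$ and $y\ge0$. For every $z\ge0$, with the expectation taken over
$u_1,\dots,u_n$,
$$
 \E\|\wtilde Y-y\|\le2\Big(\|y-Sz\|+\eps\|y\|+\frac{2D(z\,|\,b)}{q\eps}\Big).
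$$
\end{proposition}

A flat initial guess already gives a predictor. It does not use the window.

\begin{theorem}\label{t:free}
Let the routing be consistent and let Assumption A hold. Run the algorithm with
$b_c=n^{-2}\max_{\ell\in\cO_1}y_\ell$ for all $c$, and put $\what Y=\wtilde Y$. If
$\sqrt{\log k/(qh)}\le\eps\le1/2$, then $R\le14\eps$.
\end{theorem}

This predictor is nonlinear, and it has to be.

\begin{proposition}\label{p:linear}
For every prime $p$, there is a consistent network with $L=p^2$ links, all of whose
routes have $p$ hops, with the following property. Consider any method whose predictor
is an affine function of $(y_\ell)_{\ell\in\cO}$, with coefficients chosen independently
of the traffic. Then $R\ge1-(k+\sqrt L)/L$ for some nonnegative $x$.
\end{proposition}

\noi This covers ordinary kriging with $\Sigma_Y\propto AA^t$. In that network, such
methods need a constant fraction of the links to reach a small error $\eps$. By Theorem
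\ref{t:free}, $O(\eps^{-2}\sqrt L\log L)$ links suffice.

\section{Network Specific Modeling via Link Data}

The factor $\log k$ in Theorem \ref{t:free} is the price of not knowing which chains
carry the traffic. NetFlow records would supply this information. We now extract it
from the monitors themselves.

\subsection{Recovering the Covariance Structure}

We work with the increments $\xi(t)=X(t)-X(t-1)$, $1\le t\le m$. This removes the means
and weakens the long--range dependence.

\medskip
\noi{\bf Assumption B.} The processes $\xi_j$ are independent and centered, with
$\E\xi_j(t)^2=v_j$ and $v\ne0$. For all $j$ and $l$,
$$
 {\rm Var}\Big(\frac1m\sum_{t=1}^m\xi_j(t)\xi_l(t)\Big)\le\delta^2v_jv_l .
$$

For stationary Gaussian flows one may take $\delta^2=(2/m)\max_j\sum_ir_j(i)^2$, where
$r_j$ is the autocorrelation of $\xi_j$. For fractional Gaussian noise with any Hurst
parameter $H\in(0,1)$, we have $r_j(i)=O(|i|^{2H-4})$, and so $\delta=O(m^{-1/2})$. If
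the flows are stationary with a common autocorrelation, then $v$ is proportional to
the vector of flow variances. We assume nothing about the dependence between the window
and $x$.

Let $\Sigma=A\,{\rm diag}(v)A^t$. For $e,f\in\cO_1$, its entries are estimated by
$$
 \what\Sigma_{ef}=\frac1m\sum_{t=1}^m\big(Y_e(t)-Y_e(t-1)\big)\big(Y_f(t)-Y_f(t-1)\big).
$$
For a chain $c$ with end links $e$ and $f$, write $\Sigma_c=\Sigma_{ef}$ and
$\what\Sigma_c=\what\Sigma_{ef}$. Let $c'$, $c''$ and $c'''$ be obtained from $c$ by
deleting its first link, its last link, and both. Define the $|\cC|\times|\cC|$ matrix
$M$ on the coordinate vectors by
$$
 M1_c=1_c-1_{c'}-1_{c''}+1_{c'''},
$$
where an empty sequence contributes zero.

\begin{proposition}\label{p:inversion}
For consistent routing and any set $\cO_1$, the chain variances $d:=\Pi v$ are given by
$d=M(\Sigma_c)_{c\in\cC}$.
\end{proposition}

\noi This is a version, for partial observation, of the second--moment identifiability
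results cited in Section 1. What matters here is that the recovered quantities are
attached to spans, and so reach the unobserved links. We set
$$
 \what d=M(\what\Sigma_c)_{c\in\cC}.
$$

To turn variances into volumes, we match the total loads. Let $\lambda=\|y\|/\|Av\|$, and
$$
 \what T=\frac Ln\sum_{i=1}^ny_{e_i},\qquad
 \what V=\frac Ln\sum_{i=1}^n\what\Sigma_{e_ie_i},\qquad \what\lambda=\what T/\what V,
$$
with $\what\lambda=0$ if $\what V=0$. To \emph{cap} a vector means to rescale it to norm
$2\what T$ if its norm is larger.

\subsection{Variances Proportional to the Means}

For Poisson--like traffic, $\lambda Av$ is itself close to $y$. Put
$\rho=\|y-\lambda Av\|/\|y\|$. When $v$ is proportional to $\E x$, the quantity $\rho$
reflects only the fluctuations of the loads about their means.

\begin{theorem}\label{t:direct}
Let the routing be consistent, with routes of at most $h_{\max}$ hops. Let Assumptions A
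and B hold, and suppose that $\|Av\|\ge h\|v\|$. If $\what Y$ is the capped vector
$\what\lambda S\what d$, then
$$
 R\le C\Big(\frac1{qh}+\E\rho+\delta\,qh_{\max}\sqrt{k\log k}\Big).
$$
\end{theorem}

\noi The proof is given in the Appendix. Note that $\what d$ may have of the order of
$k^2$ entries, and yet, when $\delta\asymp m^{-1/2}$ and $qh_{\max}$ is moderate, a
window little longer than $k$ is enough.

\subsection{The Joint Predictor}

Real traffic is not Poisson. Vaughan, Stoev and Michailidis (2010) report variances
proportional to $\mu_j^{2\gamma}$, where $\mu_j$ is the mean of flow $j$ and
$\gamma\approx3/4$. In that case $\rho$ need not be small. The variances can still serve
as the initial guess for damped scaling. Their quality in this role is measured by
$$
 \Psi=D(x\,|\,\lambda v)/\|x\| .
$$

Let $|M|$ be the entrywise absolute value of $M$, and let $e(c)$ and $f(c)$ be the end
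links of $c$. Define
\begin{equation}\label{e:guess}
 \what s=\frac{\eps^2}k\,|M|\Big(\sqrt{\what\Sigma_{e(c)e(c)}\what\Sigma_{f(c)f(c)}}\Big)_{c\in\cC},
 \qquad b=\what\lambda\,(\what d_++\what s),
\end{equation}
where $\what d_+$ is the positive part of $\what d$. The term $\what s$ keeps estimation
error from eliminating a chain that carries traffic. The following is our main upper
bound.

\begin{theorem}\label{t:joint}
Let the routing be consistent, let Assumptions A and B hold, and suppose that
$\E\Psi\le\psi$. Let $\what Y$ be the capped output of damped scaling, started from
\eqref{e:guess}. If
$$
 \max\Big\{\frac1{qh},\ \sqrt{\frac\psi{qh}},\ \sqrt{k\delta}\Big\}\le\eps\le\frac12,
$$
then $R\le C\eps$.
\end{theorem}

\noi The proof is given in the Appendix.

\medskip
\noi{\bf Remarks:}
\begin{enumerate}
\item The only tuning parameter is $\eps$. The predictor uses neither $\gamma$ nor the
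Hurst parameters, and the bound does not involve the number of flows.

\item The time $t_0$ may lie long after the window. A change in the traffic pattern
enters through $\Psi$, which is unaffected by a common rescaling of all flows. By
linearity of the expectation, one draw of the monitors gives the same bound on the
error averaged over any set of such times.

\item Suppose that all links have the same capacity, and clip the predictions to lie
between zero and that capacity. Since $\|y\|_2^2\ge\|y\|^2/L$, the relative squared
error $\|\what Y-y\|_2^2/\|y\|_2^2$ is then at most the relative $\ell_1$ error divided by
the mean utilization.
\end{enumerate}

\section{Optimality and Calibration}

\subsection{Limits of Performance}

The next result applies to every method, with any placement of the monitors.

\begin{theorem}\label{t:lower}
Fix $\eta\in(0,1/100]$. There are $c_0,k_0>0$, depending only on $\eta$, with the
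following property. Suppose that
\begin{equation}\label{e:range}
 k\ge k_0,\qquad q\le1/20,\qquad 1\le qh\le k^\eta .
\end{equation}
Then there is a consistent network with $L$ links and $h_{\max}\le8h$ in which, for every
method, each of the following holds for some traffic:

\smallskip
(i) $R\ge c_0/(qh)$, whatever the value of $m$;

\smallskip
(ii) $R\ge c_0\min\{1,\sqrt{\min(\psi,\log k)/(qh)}\}$ and $\E\Psi\le\psi$, for any
given $m$ and $\psi>0$;

\smallskip
(iii) $R\ge c_0\min\{1,\sqrt{\log k/(qh)}\}$, provided that $m\le k^{1-4\eta}$.

\smallskip\noi
In all cases the traffic satisfies Assumptions A and B with $\delta^2=12/m$, and
$\|Av\|\ge h\|v\|$. In (i) and (iii), the variances are proportional to the means, and
$\E\Psi$ and $\E\rho$ can be made arbitrarily small. For (i) and (ii), there is also such
a network, acyclic and weighted, whose routes are unique shortest paths.
\end{theorem}

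By the \emph{minimax risk} we mean the supremum over consistent networks with $L$ links,
of the infimum over methods, of the supremum of $R$ over a class of traffic. Combining
Theorems \ref{t:free}--\ref{t:lower} with the trivial predictor $\what Y=0$ gives the
following.

\begin{corollary}\label{c:minimax}
Assume \eqref{e:range}, with $k$ even and $k_0$ large enough. Consider traffic satisfying
Assumptions A and B with $\delta^2=12/m$. Up to factors depending only on $\eta$:

\smallskip
(i) If $m\ge k^3$ and $\psi>0$, the minimax risk over the class $\E\Psi\le\psi$ is
\eqref{e:rate}.

\smallskip
(ii) Restrict to networks with $h_{\max}\le8h$, and to traffic with variances
proportional to the means, $\|Av\|\ge h\|v\|$ and $\E\rho\le1/(qh)$. The minimax risk is
$$
 \min\Big\{1,\sqrt{\frac{\log k}{qh}}\Big\}\ \mbox{ if } m\le k^{1-4\eta},
 \qquad\mbox{and}\qquad \frac1{qh}\ \mbox{ if } m\ge k^{1+5\eta}.
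$$
\end{corollary}

For example, let $h\asymp\log L$, and let $q\to0$ so slowly that $qh\to\infty$. Without
a restriction on $\Psi$, or with a window $m\le k^{1-4\eta}$, no method has vanishing
risk in all consistent networks. With bounded $\psi$ and $m/k^2\to\infty$, the predictor
of Theorem \ref{t:joint} does.

\subsection{Calibration}

\noi$\bullet$ {\it The role of $\gamma$:} Suppose that $v_j\propto\mu_j^{2\gamma}$ and
that each $x_j$ is within a factor $F$ of $\mu_j>0$. Put
$$
 \kappa=|2\gamma-1|\log(\mu_{\max}/\mu_{\min})+2\log F .
$$
Since $\lambda$ is a weighted average of the ratios $x_j/v_j$, the numbers
$r_j=\lambda v_j/x_j$ lie in $[e^{-\kappa},e^\kappa]$. Now $\Psi$ is the $x$--weighted
average of $r_j-1-\log r_j$. Hence $\Psi\le\kappa^2$ if $\kappa\le1$, and
$\Psi\le\kappa+h_{\max}\|v\|/\|Av\|$ in general. For $\gamma=3/4$, the cost is therefore
logarithmic in the range of the flow sizes.

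\medskip
\noi$\bullet$ {\it The role of the window size $m$:} For variances proportional to the
means, Corollary \ref{c:minimax}{\it (ii)} places the transition at $m=k^{1+o(1)}$ when
$qh=k^{o(1)}$. For general $\psi$, Theorem \ref{t:joint} needs $m$ of order
$k^2/\eps^4$. We do not know whether this can be reduced to $k^{1+o(1)}$.

\section{Placement of Monitors}

Uniform placement is optimal in the worst network, but a given network may have
bottlenecks that allow a much smaller budget. When the variances are proportional to the
means, the right budget can be computed. For an integer $s\le h_{\max}$, let
$$
 \tau^*(s)=\min\Big\{\sum_\ell p_\ell:\ p\ge0,\ \ \sum_{\ell\in I}p_\ell\ge1
 \mbox{ for every stretch $I$ of $s$ consecutive links of a route}\Big\}.
$$

\begin{theorem}\label{t:place}
Let the routing be consistent, and let every stretch of a route be itself a route, as in
all--pairs routing along unique shortest paths. Let the flows be independent, stationary
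and nonnegative, with means $\mu$ and with $v$ an unknown positive multiple of $\mu$.

\smallskip
(i) There is a random set $\cO$ with $\E|\cO|=\tau^*(s)$, and a function $\what\mu_Y$ of
the exact means and increment covariances of the links in $\cO$, such that
$\E\|\what\mu_Y-A\mu\|\le4s\|\mu\|$ for all $\mu$.

\smallskip
(ii) If $\E|\cO|\le\tau^*(s)/2$, then every estimator based on the entire history of the
links in $\cO$ has $\E\|\what\mu_Y-A\mu\|\ge s/4$ for some $\mu$ with $\|\mu\|\le1$.
\end{theorem}

\noi Part {\it (ii)} holds because, with fewer monitors, some flow of $s$ hops is likely
to go unnoticed. So, up to constants, reconstructing all mean loads to within $s$ hops
per unit of traffic takes no more monitors than noticing such flows.

\section{Appendix}

\subsection{The Networks Used in the Lower Bounds}\label{s:networks}

We need networks with $N$ layers of $W$ links each, and with a family of \emph{long
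routes} that use one link from each layer, such that
\begin{equation}\label{e:design}
 \begin{array}{c}
 \mbox{every link lies on exactly $B$ long routes, and}\\
 \mbox{two distinct long routes share at most one link.}
 \end{array}
\end{equation}
There are then $WB$ long routes, and the routing is consistent.

\smallskip
\noi{\it Network 1.} Let $p\ge N$ be prime. Place $N+1$ routers in a row, and join
consecutive routers by $p$ parallel links indexed by $\mathbb F_p$. The route
$(a,b)\in\mathbb F_p^2$ uses link $a+bi$ in layer $i$. Then \eqref{e:design} holds with
$W=B=p$.

\smallskip
\noi{\it Network 2.} This is the alternating construction of Hesse (2003); see also
Abboud and Bodwin (2017). Let $N\ge2$ and $P\ge NB$. The nodes are the pairs $(i,z)$ with
$0\le i\le N$ and $z\in\mathbb Z_P^2$. For each $0\le a<B$, a link of weight $1+a^2$ leads
from $(i-1,z)$ to $(i,z+(a,0))$ if $i$ is odd, and to $(i,z+(0,a))$ if $i$ is even. A long
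route starts anywhere in level $0$ and uses one value of $a$ in all odd layers and one
value in all even layers. Thus $W=P^2B$, and every link lies on $B$ long routes.

Since $P\ge NB$, the end nodes of any path determine the sums of its odd steps and of its
even steps, as integers. Hence two links of a long route determine both of its step
values, which gives \eqref{e:design}. By strict convexity of the weights, every long
route, and every single link, is the unique shortest path between its ends.

\subsection{Proofs}

\begin{proof}[Proof of Proposition \ref{p:span}]
A link of a route lies outside the span of its trace only if the route has no link of
$\cO_1$ at or before it, or none at or after it. The first $i$ links of a route avoid
$\cO_1$ with probability $(1-i/L)^n$, and so do the last $i$. The expected number of lost
links per route is therefore at most $2\sum_{i=1}^L(1-i/L)^n\le2L/n=4/q$.
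\end{proof}

\begin{proof}[Proof of Proposition \ref{p:scaling}]
We may assume that $D(z\,|\,b)<\infty$. Write $u=u_i$ and $y^i=Sz^i$. Using
$e^t-1\le t+t^2$ for $|t|\le1$, and then $y^i_u\le y_u+|y_u-y^i_u|$, we get
\begin{align*}
 D(z\,|\,z^i)-D(z\,|\,z^{i+1})&=\eps\tau_i(Sz)_u-(e^{\eps\tau_i}-1)y^i_u\\
 &\ge\eps(1-\eps)|y_u-y^i_u|-\eps|y_u-(Sz)_u|-\eps^2y_u .
\end{align*}
The link $u_i$ is uniform and independent of $z^i$. Taking expectations and summing over
$i$ gives
$$
 \frac{1-\eps}n\sum_{i=1}^n\E\|y-y^i\|\le\|y-Sz\|+\eps\|y\|+\frac L{n\eps}D(z\,|\,b).
$$
The claim follows from the convexity of the norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:free}]
Condition on $x$ and take $z=\Pi x$. Then
$z_c\le\max_{\ell\in\cO_1}y_\ell=n^2b_c$ and $\|b\|\le\|x\|$. Hence
$D(z\,|\,b)\le(2\log n+1)\|x\|\le2\|x\|\log k$. Propositions \ref{p:span} and
\ref{p:scaling} yield
$$
 R\le2\Big(\frac4{qh}+\eps+\frac{4\log k}{\eps qh}\Big)\le2(2\eps+\eps+4\eps).\qedhere
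$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:linear}]
Take Network 1 with $N=p$. Fix $\cO$ and the coefficients. Let $\Delta_{uj}$ be the
prediction error on link $u$ when the traffic is one unit on route $j$. Then the row
$\Delta_u$ is the row $a_u$ of $A$, minus a linear combination of the constant vector and
the rows $a_e$, $e\in\cO$.

Suppose that $u$ and $u'$ are distinct unobserved links of the same layer, and let
$\omega=a_u-a_{u'}$. Links of different layers share exactly one route, and links of the
same layer share none. So $\omega$ is orthogonal to the constants and to all $a_e$,
$e\in\cO$. Therefore
$$
 \sum_j|\Delta_{uj}|\ge\langle\omega,\Delta_u\rangle=\langle\omega,a_u\rangle=p .
$$
At least $L-k-p$ links $u$ have such a partner $u'$. Average over the $p^2$ routes and
divide by $\|y\|=p$. The mean relative error is at least $(L-k-p)/L$. This remains true
after averaging over the randomness of the method, so it holds for some route.
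\end{proof}

\begin{proof}[Proof of Proposition \ref{p:inversion}]
Both sides are linear in $v$, so consider one flow with $v_j=1$ and trace
$(f_1,\dots,f_r)$. By consistency, $\Sigma_c=1$ if $c$ is a block of this trace, and
$\Sigma_c=0$ otherwise. Thus $M(\Sigma_c)_c$ is supported on these blocks. Its entry at
$(f_a,\dots,f_b)$ is $(1-1_{\{a>1\}})(1-1_{\{b<r\}})$, which equals one for the whole
trace and zero otherwise.
\end{proof}

\noi{\it Two bounds used for Theorems \ref{t:direct} and \ref{t:joint}.}
Let $E_{jl}$ be the centered version of $m^{-1}\sum_t\xi_j(t)\xi_l(t)$. The flows are
independent and the increments are centered, so the variables $E_{jl}$, $j\le l$, are
uncorrelated. Hence, for any fixed vectors $w_{jl}$,
\begin{equation}\label{e:var}
 \E\Big\|\sum_{j,l}E_{jl}w_{jl}\Big\|_2^2\le2\delta^2\sum_{j,l}v_jv_l\|w_{jl}\|_2^2,
 \qquad\mbox{and so}\qquad
 \E(\what\Sigma_{ef}-\Sigma_{ef})^2\le2\delta^2\Sigma_{ee}\Sigma_{ff}.
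\end{equation}

Next, suppose that a number $\alpha\le2$ satisfies $\|x\|\le q\alpha\|y\|$ almost surely
and $\|v\|\le q\alpha\|Av\|$. Put
$$
 U=\frac{\what T}{\|y\|},\qquad V=\frac{\what V}{\|Av\|},\qquad
 V_0=\frac L{n\|Av\|}\sum_{i=1}^n\Sigma_{e_ie_i}.
$$
We have $0\le y_\ell\le\|x\|$ and $\Sigma_{\ell\ell}=(Av)_\ell\le\|v\|$. Therefore $U$ and
$V_0$ have mean one and variance at most $(L/n)q\alpha=2\alpha$. By \eqref{e:var} and
Minkowski's inequality,
\begin{equation}\label{e:VV}
 \E\big((V-V_0)^2\,|\,e_1,\dots,e_n\big)\le2\delta^2V_0^2 .
\end{equation}
Let $\Omega$ be the event that $|U-1|\le1/2$, that $|V-1|\le1/2$, and that
$|\what\Sigma_{ee}-\Sigma_{ee}|\le\Sigma_{ee}/2$ for all $e\in\cO_1$. It does not involve
the second group of links. By Chebyshev's inequality,
$\P(\Omega^c)\lesssim\alpha+k\delta^2$. On $\Omega$, the ratio
$t:=\what\lambda/\lambda=U/V$ satisfies
$$
 1/3\le t\le3,\qquad |t-1|\le2|U-V| .
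$$
On $\Omega$ we also have $2\what T\ge\|y\|$, so capping at most doubles the error. In all
cases, a capped vector has relative error at most $1+2U\le4+(U-1)^2$. Thus, if $\what Y$
is the capped version of any $\wtilde Y$,
\begin{equation}\label{e:cap}
 R\le2\,\E\big(1_\Omega\|\wtilde Y-y\|/\|y\|\big)+C(\alpha+k\delta^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:direct}]
Always $R\le1+2\E U=3$. We may therefore assume that $qh\ge1$ and that
$\beta:=\delta qh_{\max}\sqrt{k\log k}\le1$. Then $k\delta^2\le\beta$ and
$\delta\le\beta$. Apply \eqref{e:cap} with $\alpha=1/(qh)$. On $\Omega$,
$$
 \frac{\|\what\lambda S\what d-y\|}{\|y\|}\le
 3\,\frac{\|S(\what d-d)\|+\|Sd-Av\|}{\|Av\|}+2|U-V|+\rho .
$$
Since $U-V_0=L(n\|y\|)^{-1}\sum_i(y-\lambda Av)_{e_i}$, relation \eqref{e:VV} gives
$\E|U-V|\le\E\rho+\sqrt2\delta$. Proposition \ref{p:span} gives
$\E\|Sd-Av\|\le4\|Av\|/(qh)$. It remains to show that
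$\E\|S(\what d-d)\|\lesssim\beta\|Av\|$.

By inclusion and exclusion, $SM1_c=0$ if $c$ has three or more links. If $c$ has two
links, $SM1_c$ is the indicator of the links strictly between them. If $c$ has one link,
it is the indicator of that link. Let $G$ be the largest size of these sets. Given two of
the draws $e_i$, the other $n-2$ draws avoid $g$ specified links with probability at most
$e^{-g(n-2)/L}$. Hence $\P(G\ge g)\le n^2e^{-g(n-2)/L}$ for $g\ge2$, and
$\E G\lesssim q^{-1}\log k$.

Let $n_j$ be the number of links of $\cO_1$ on route $j$. We have
$$
 S(\what d-d)=\sum_{j,l}E_{jl}w_{jl},\qquad w_{jl}=\sum_ca_{e(c)j}\,a_{f(c)l}\,SM1_c,
$$
and $\|w_{jl}\|_2\le n_jn_l\sqrt G$. By \eqref{e:var},
$$
 \E\big(\|S(\what d-d)\|\ \big|\ \cO_1\big)\le\delta\sqrt{2LG}\sum_jv_jn_j^2 .
$$
If route $j$ has $h_j$ hops, then $n_j$ is at most a binomial variable with mean
$qh_j/2$. So $(\E n_j^4)^{1/2}\lesssim1+(qh_j)^2$. The Cauchy--Schwarz inequality now
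yields
$$
 \E\|S(\what d-d)\|\lesssim\delta\sqrt{\frac{L\log k}q}\,\big(\|v\|+q^2h_{\max}\|Av\|\big)
 \le2\beta\|Av\|,
$$
because $\|v\|\le\|Av\|/h\le q^2h_{\max}\|Av\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:joint}]
We use two properties of $D$. First, by the log--sum inequality, it does not increase
when coordinates are merged or dropped. Second, with the convention $0/0=0$,
\begin{equation}\label{e:triangle}
 D(z\,|\,b)\le2D(z\,|\,a)+\sum_c\frac{(a_c-b_c)^2}{b_c}.
\end{equation}
To see this in one coordinate, write $D(z\,|\,b)=D(z\,|\,a)+zg-a+b$ with $g=\log(a/b)$,
and apply Young's inequality $zg\le D(z\,|\,a)+a(e^g-1)$. The cases $a=0$ and $b=0$ are
immediate.

Let $r=\lambda\|v\|/\|x\|$. Merging all coordinates gives $r-1-\log r\le\Psi$, and so
$r\le2+2\Psi$. Thus $\|v\|/\|Av\|=r\|x\|/\|y\|\le(2+2\Psi)/h$. The left side is not
random, so we may replace $\Psi$ by $\psi$. Hence \eqref{e:cap} applies with
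$$
 \alpha=\frac{2+2\psi}{qh}\le3\eps .
$$
Also $\delta\le\eps^2/k$, so the last term of \eqref{e:cap} is $O(\eps)$. Now apply
Proposition \ref{p:scaling} with $z=\Pi x$, conditionally on the traffic and the first
group, and then Proposition \ref{p:span}. We see that it suffices to prove
\begin{equation}\label{e:goal}
 \E\big(1_\Omega D(z\,|\,b)/\|y\|\big)\lesssim q\eps^2 .
\end{equation}

Put $\wtilde d=\what d_++\what s$, so that $b=t\lambda\wtilde d$, and let
$\chi=\sum_c(d_c-\wtilde d_c)^2/\wtilde d_c$. Expanding the square shows that
$\|\wtilde d\|\le2\|d\|+\chi\le2\|v\|+\chi$. On $\Omega$, therefore,
$$
 \sum_c\frac{(\lambda d_c-b_c)^2}{b_c}\le\frac{2\lambda}t\big(\chi+(t-1)^2\|\wtilde d\|\big)
 \le30\lambda\chi+12\lambda\|v\|(t-1)^2 .
$$
Moreover, $D(z\,|\,\lambda d)\le D(x\,|\,\lambda v)=\Psi\|x\|$. By \eqref{e:triangle} with
$a=\lambda d$, on $\Omega$,
\begin{equation}\label{e:three}
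 \frac{D(z\,|\,b)}{\|y\|}\le\frac{2\Psi}h+\frac{30\chi}{\|Av\|}+48\,q\alpha\,(U-V)^2 .
\end{equation}
The first term has mean at most $2\psi/h\le2q\eps^2$. The third has mean at most
$Cq\alpha(\alpha+\delta^2)\lesssim q\eps^2$.

For the second term, condition on $\cO_1$. Let $s$ be defined like $\what s$, with $\Sigma$
in place of $\what\Sigma$. By Proposition \ref{p:inversion}, \eqref{e:var} and Minkowski's
inequality, $\E(\what d_c-d_c)^2\le2s_c^2$. On $\Omega$ we have
$s/2\le\what s\le3s/2$. If $s_c=0$, then $d_c=\wtilde d_c=0$. Otherwise, on $\Omega$,
$$
 \frac{(d_c-\wtilde d_c)^2}{\wtilde d_c}\le\frac{2(d_c-\what d_c)^2}{\what s_c}+2\what s_c
 \le\frac{4(d_c-\what d_c)^2}{s_c}+3s_c .
$$
Hence $\E(1_\Omega\chi\,|\,\cO_1)\le11\|s\|$. The columns of $|M|$ sum to at most $4$, and
distinct chains have distinct pairs of end links. Thus
$$
 \|s\|\le\frac{4\eps^2}k\Big(\sum_{e\in\cO_1}\sqrt{\Sigma_{ee}}\Big)^2
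 \le2\eps^2\sum_{e\in\cO_1}\Sigma_{ee},
$$
and $\E\|s\|\le q\eps^2\|Av\|$. Together with \eqref{e:three}, this proves \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We use Assouad's method (see Tsybakov, 2009). The task is to realize a cube of load
vectors \emph{exactly} by admissible traffic, so that exact readings of some links reveal
nothing about the others. Limits are taken as $k\to\infty$, uniformly under
\eqref{e:range}.

\smallskip
{\it The network.} Let $N=2\lceil32qh\rceil$, so that $64qh\le N\le66qh\le4h$. Take
Network 1 with a prime $p\in[L/(16h),L/(8h)]$. For {\it (i)} and {\it (ii)} we may
instead take Network 2 with $B=\lceil k^{1/4}\rceil$ and
$P=\lfloor\sqrt{L/(8hB)}\rfloor$. Since $L/h=k/(qh)\ge k^{0.99}$, both choices are
admissible for large $k$, and both give
$$
 L/(32h)\le W\le L/(8h),\qquad B\ge k^{1/4}.
$$
Call the $L_0=NW$ links of this network \emph{trunks}. Then $2k\le L_0\le9k$. Subdivide
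each trunk into $w=\lceil4h/N\rceil$ links, so that $4h\le wN\le8h$, and add unused links
to reach the total $L$. Finally, add one \emph{short route} along each trunk. The routing
remains consistent, and in Network 2 it still follows unique shortest paths. All links of
a trunk have the same load, and at least half of the trunks carry no monitor.

\smallskip
{\it The traffic.} Let $g_u$ be independent fair signs, indexed by the trunks. We shall
define a set ${\cal G}$ of sign vectors with $\P({\cal G})\ge0.998$, a number
$0<\theta\le1/100$, and for $g\in{\cal G}$ a positive vector $\mu$ of flow means, such that
\begin{equation}\label{e:cube}
 (A\mu)_u=B(1+1/N+\theta g_u)\ \mbox{ for all $u$},\qquad WB\le\|\mu\|\le3WB .
\end{equation}
Then $\|A\mu\|\ge0.99\,wNWB>h\|\mu\|$. Let $\nu$ be the vector equal to $1$ on the long
routes and to $B/N$ on the short ones. It satisfies $\|\nu\|=2WB$ and
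$\|A\nu\|>h\|\nu\|$. The flows are
$$
 X_j(t)=\mu_j+\sigma\sqrt{\bar v_j}\,Z_j(t),\qquad\mbox{with $\bar v=\mu$ or $\bar v=\nu$}.
$$
The $Z_j(t)$ are i.i.d.\ standard normal variables, conditioned on a large symmetric
interval and rescaled to unit variance. We take the interval so large that $\E Z^4\le4$,
and that the joint law of the $Z_j(t)$, over all flows and the at most $m+2$ relevant
times, is within $1/100$ of the Gaussian law in total variation.

The increments are $1$--dependent, with $v=2\sigma^2\bar v$ and $\E\xi_j^4\le4v_j^2$. So
Assumption B holds with $\delta^2=12/m$. For small $\sigma$, Assumption A holds, and every
load is within $B\theta/2$ of its mean. If $\bar v=\mu$, then $\Psi$ and $\rho$ tend to
zero uniformly as $\sigma\to0$.

Given a predictor, guess $g_u$ by comparing the average prediction on trunk $u$ with
$B(1+1/N)$. Let $\Phi$ be the fraction of wrong guesses. Each wrong guess costs at least
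$wB\theta/2$, while $\|y\|\le2wBL_0$. So the relative error is at least $\theta\Phi/4$.
It therefore suffices to show, for each fixed placement, that
\begin{equation}\label{e:Phi}
 \E(\Phi1_{\cal G})\ge1/5 .
\end{equation}
Indeed, we then have $R\ge\theta/20$ for some $g\in{\cal G}$.

\smallskip
{\it Part (i).} Let ${\cal G}$ contain all sign vectors. Give each long route the mean $1$,
and give the short route on $u$ the mean $(B/N)(1+g_u/2)$. Take $\bar v=\mu$. Then
\eqref{e:cube} holds with $\theta=1/(2N)$. The readings do not depend on the signs of the
unmonitored trunks, so $\E\Phi\ge1/4$.

\smallskip
{\it The means for (ii) and (iii).} Let $c_1=\min(10^{-4},\eta/2)$, let
$0<\psi_0\le c_1\min(\log k,N)$, and put $\theta=\sqrt{\psi_0/N}$. For a long route $j$,
set
$$
 \mu_j=\prod_{u\in j}(1+\theta g_u).
$$
Let $\Lambda_u$ be the sum of these means over the long routes through $u$. By
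\eqref{e:design}, these routes have no other trunk in common. So
$\Lambda_u/(1+\theta g_u)$ is a sum of $B$ independent copies of a variable $\zeta>0$ with
$$
 \E\zeta=1,\qquad \E\zeta^{32}\le(\cosh32\theta)^N\le e^{512\psi_0}\le k^{1/2}.
$$
The Marcinkiewicz--Zygmund inequality bounds the $32$nd central moment of this sum by
$CB^{16}\E\zeta^{32}$. Hence
$$
 \P\big(|\Lambda_u-B(1+\theta g_u)|>B^{3/4}\big)\lesssim B^{-8}k^{1/2}\le k^{-3/2}.
$$
In addition,
$\E D(\mu_j\,|\,1)=N\,\E[(1+\theta g_u)\log(1+\theta g_u)]\le N\theta^2=\psi_0$. Let
${\cal G}$ be the event that
$$
 \max_u|\Lambda_u-B(1+\theta g_u)|\le B^{3/4}\quad\mbox{and}\quad
 \sum_{j\ {\rm long}}D(\mu_j\,|\,1)\le1000\,\psi_0WB .
$$
By the union bound and Markov's inequality, $\P({\cal G})\ge0.999-o(1)$.

The short routes absorb the remaining discrepancy. Give the one on $u$ the mean
$$
 \mu_u=B/N+B(1+\theta g_u)-\Lambda_u .
$$
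For $g\in{\cal G}$ and large $k$,
\begin{equation}\label{e:short}
 |\mu_uN/B-1|\le NB^{-1/4}\le N^{-2}.
\end{equation}
So $\mu$ is positive. The long routes have total mean $N^{-1}\sum_u\Lambda_u$. This total
and that of the short routes both lie in $[0.9\,WB,1.1\,WB]$. This establishes
\eqref{e:cube}.

\smallskip
{\it Part (ii).} If $\psi<1/(qh)$, the claim follows from {\it (i)}. Otherwise take
$\psi_0=c_1\min(\psi,\log k,N)$ and $\bar v=\nu$. Since $D(a\,|\,b)\le(a-b)^2/b$, relation
\eqref{e:short} gives $D(\mu\,|\,\nu)\le(1000\psi_0+N^{-4})WB$ on ${\cal G}$. The ratio
$\lambda_0=\|A\mu\|/\|A\nu\|$ is within $\theta$ of one. By \eqref{e:triangle},
$$
 \frac{D(\mu\,|\,\lambda_0\nu)}{\|\mu\|}\le2000\psi_0+2N^{-4}+3\theta^2<\psi .
$$
Hence $\Psi\le\psi$ for small $\sigma$.

By \eqref{e:cube}, the reading of trunk $u$ equals $B(1+1/N+\theta g_u)$ plus noise that
does not depend on $g$. Use this description to define the readings for $g\notin{\cal G}$
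as well. They are then independent of the signs of the unmonitored trunks. So
$\E\Phi\ge1/4$, and \eqref{e:Phi} follows.

\smallskip
{\it Part (iii).} Take Network 1, $\psi_0=c_1\min(\log k,N)$ and $\bar v=\mu$. For
$g\in{\cal G}$, let $P_g$ be the law of the readings of the monitored trunks when the
$Z_j(t)$ are exactly Gaussian. For any $g$, let $Q_g$ be the law under which these
readings are independent Gaussians, with means $B(1+1/N+\theta g_u)$ and variances
$\sigma^2$ times the means. This law depends only on the monitored signs. Put $P_g=Q_g$
for $g\notin{\cal G}$.

For $g\in{\cal G}$ the two laws have the same marginals. Let $\Gamma$ be the correlation
matrix of one time step under $P_g$. Its entry for two distinct trunks is at most
$2\mu_j/B$ if they lie on a long route $j$, and is zero otherwise. Because of the short
flows, its eigenvalues $\gamma_i$ are at least $\min_u\mu_u/(A\mu)_u\ge1/(4N)$. The
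Kullback--Leibler divergence per time step is therefore
$$
 \frac12\sum_i(\gamma_i-1-\log\gamma_i)\le\frac12\sum_i\frac{(\gamma_i-1)^2}{\gamma_i}
 \le2N\|\Gamma-I\|_F^2\le\frac{8N^3}{B^2}\sum_{j\ {\rm long}}\mu_j^2 .
$$
We have $\E\mu_j^2\le e^{\psi_0}\le k^{\eta/2}$ and $B\ge k^{1-\eta}/16$. Consequently,
$$
 \E\,{\rm KL}(P_g,Q_g)\le\frac{8(m+2)N^2k^{\eta/2}}B\,L_0\lesssim k^{-\eta/2}L_0 .
$$

The left side bounds the mutual information between the unmonitored signs and the
readings, given the monitored signs. Let $I_u$ be the corresponding information for one
unmonitored sign. The signs are independent, so $\sum_uI_u=o(L_0)$. By Pinsker's
inequality, any guess of $g_u$ is wrong with probability at least $1/2-\sqrt{I_u/2}$.
Hence $\E\Phi\ge1/4-o(1)$. Restricting to ${\cal G}$ and returning to the bounded
variables $Z_j(t)$ costs at most $0.012$. This gives \eqref{e:Phi}.

\smallskip
Since $N\le66qh$, the three values of $\theta$ yield the stated bounds.
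\end{proof}

\begin{proof}[Proof of Corollary \ref{c:minimax}]
The lower bounds are in Theorem \ref{t:lower}. If $m\ge k^3$, then
$\sqrt{k\delta}\le2k^{-1/4}\le1/(qh)$. The upper bound in {\it (i)} then follows by using
the best of Theorem \ref{t:free}, Theorem \ref{t:joint} and $\what Y=0$. In {\it (ii)},
Theorem \ref{t:free} and $\what Y=0$ cover the short windows. For $m\ge k^{1+5\eta}$, the
last term in Theorem \ref{t:direct} is $O(k^{-3\eta/2}\sqrt{\log k})$, which is at most
$1/(qh)$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:place}]
{\it (i)} An optimal $p$ has $p_\ell\le1$. Include each link $\ell$ in $\cO$ independently
with probability $p_\ell$, and form the chains of $\cO$. By Proposition
\ref{p:inversion}, the covariances determine $\Pi v$. If $\Pi v\ne0$, any monitored link
with positive load reveals the ratio between $\mu$ and $v$. In either case $\Pi\mu$ is
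determined, and we set $\what\mu_Y=S\Pi\mu$. The first $i$ links of a route avoid $\cO$
with probability at most $e^{-\lfloor i/s\rfloor}$, and so do the last $i$. As in
Proposition \ref{p:span}, the expected error is at most
$2s\|\mu\|/(1-e^{-1})\le4s\|\mu\|$.

{\it (ii)} By linear programming duality, there are weights $\pi_j\ge0$ on the routes of
$s$ hops, with total $\tau^*(s)$, such that every link carries weight at most one. Hence
$$
 \sum_j\pi_j\,\P(\mbox{route $j$ meets }\cO)\le\E|\cO|\le\tau^*(s)/2 .
$$
So some route $j$ of $s$ hops avoids $\cO$ with probability at least $1/2$. On that event,
the readings are the same for $\mu=0$ and for a single flow of mean one on route $j$. The
two vectors $A\mu$ are at distance $s$. The two expected errors therefore sum to at least
$s/2$.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abboud, A. and Bodwin, G. (2017). The 4/3 additive spanner exponent is tight.
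{\it J. ACM} {\bf 64}.

Bast, H., Funke, S., Sanders, P. and Schultes, D. (2007). Fast routing in road networks
with transit nodes. {\it Science} {\bf 316}, 566.

Cao, J., Davis, D., Vander Wiel, S. and Yu, B. (2000). Time-varying network tomography:
router link data. {\it J. Amer. Statist. Assoc.} {\bf 95}, 1063--1075.

Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of
on-line learning algorithms. {\it IEEE Trans. Inform. Theory} {\bf 50}, 2050--2057.

Chen, X. and Derezi\'nski, M. (2021). Query complexity of least absolute deviation
regression via robust uniform convergence. arXiv:2102.02322.

Chua, D., Kolaczyk, E. and Crovella, M. (2006). Network kriging.
{\it IEEE J. Sel. Areas Commun.} {\bf 24}, 2263--2272.

Guastella, D. and Bontempi, G. (2026). Simulation-free estimation of traffic flows from
sparse count data. arXiv:2606.23536.

Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts.
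{\it Proc. ACM--SIAM Symposium on Discrete Algorithms}.

Jurado, X., Wemmert, C. and Reiminger, N. (2026). Reconstructing hourly traffic on every
street of a capital from a sparse counting network: a graph neural network applied to
Paris. arXiv:2611.12379.

Kallitsis, M., Stoev, S. and Michailidis, G. (2013). Fast algorithms for optimal link
selection in large-scale network monitoring. {\it IEEE Trans. Signal Process.} {\bf 61}.

Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for
linear predictors. {\it Inform. and Comput.} {\bf 132}, 1--63.

Parulekar, A., Parulekar, A. and Price, E. (2021). L1 regression with Lewis weights
subsampling. arXiv:2105.09433.

Qiao, T. and Sun, L. (2026). Conditional stochastic user equilibrium as a Gibbs
distribution: tractable flow laws and exact path-free sampling. arXiv:2611.19565.

Singhal, H. and Michailidis, G. (2007). Identifiability of flow distributions from link
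measurements with applications to computer networks. {\it Inverse Problems} {\bf 23},
1821--1849.

Tsybakov, A. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

Ullman, J. and Yannakakis, M. (1991). High-probability parallel transitive-closure
algorithms. {\it SIAM J. Comput.} {\bf 20}, 100--125.

Van Zuylen, H. and Willumsen, L. (1980). The most likely trip matrix estimated from
traffic counts. {\it Transportation Res. B} {\bf 14}, 281--293.

Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities
from link data. {\it J. Amer. Statist. Assoc.} {\bf 91}, 365--377.

Vaughan, J., Stoev, S. and Michailidis, G. (2010). Network-wide statistical modeling and
prediction of computer traffic. arXiv:1005.4641.

Zhang, Y., Roughan, M., Lund, C. and Donoho, D. (2003). An information-theoretic approach
to traffic matrix estimation. {\it Proc. ACM SIGCOMM}.
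\par}

\end{document}
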